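# A TIME-UNIFORM CONVERGENCE RESULT FOR PARTICLE FILTERING OF MINIMUM PHASE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Schön and Ljung proved convergence at a fixed time for a particle filter that redraws its particles until their likelihoods pass a threshold. They asked whether this modification is necessary and whether it improves the filter. We study both questions over an infinite horizon, for nonlinear systems with additive Gaussian noise, Lipschitz dynamics and a bi-Lipschitz sensor acting on part of the state. Suppose that the system is minimum phase, and that the thresholds lie below a fixed fraction of the predictive likelihood without being too small. Then the estimate converges to the conditional mean *uniformly in time*, at the rate $N^{-1/2}$ in probability and at a polynomial rate in every $L^p$. The system may be unstable. For linear systems the condition is sharp, apart from zeros on the unit circle. A zero outside the circle makes the modified filter diverge exponentially for every number $N$ of particles, just as a pole outside the circle does for the unmodified filter. For detectable linear dynamics, testing blocks of observations removes the minimum phase condition. We do not bound the mean number of redraws.

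**Keywords:** Nonlinear filters, particle filter, uniform convergence, unstable systems, zero dynamics

## 1. INTRODUCTION

We study the filtering problem for the system

$$x_t=f(x_{t-1},t)+v_t,\tag{1a}$$
$$y_t=h(Cx_t,t)+e_t,\tag{1b}$$

where $x_t\in\mathbb R^{n_x}$, $y_t\in\mathbb R^{n_y}$ and the matrix $C$ has full row rank. The variables $x_0\sim\pi_0$, $v_t\sim\mathcal N(0,\Sigma)$ and $e_t\sim\mathcal N(0,I)$ are independent, and $\Sigma>0$. Let $\pi_t$ be the law of $x_t$ given $y_{1:t}$. The quantity to be computed is its mean

$$\hat x_t=\mathrm E(x_t\mid y_{1:t}).\tag{2}$$

The particle filter (Gordon *et al.* 1993) provides an approximation $\hat x_t^N$ based on $N$ particles. Hu *et al.* (2007, 2008) showed that $\hat x_t^N\to\hat x_t$ for each fixed $t$, although the function being averaged is unbounded. For this they added a step that rejects and redraws particle clouds of too small likelihood. They left open whether the step is needed and whether it makes the filter better. Their constants depend on $t$, so the result does not say what happens to a filter that is left running.

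Time-uniform bounds are classical under mixing conditions (Del Moral and Guionnet 2001, Le Gland and Oudjane 2004). On noncompact spaces, van Handel (2009) proved consistency in time average for ergodic signals, while Whiteley (2013) and Douc *et al.* (2014) controlled the asymptotic variance. Caffarel *et al.* (2024) obtained uniform bounds at a reduced rate. Del Moral *et al.* (2026) reached the rate $N^{-1/2}$ for time-homogeneous models, which in filtering terms means constant observations. These last two papers require a drift condition on the dynamics, and the first shows that unstable dynamics can cause divergence. For nonergodic signals, Oudjane and Rubenthaler (2005) and Heine and Crisan (2008) proved uniform convergence of specially constructed filters, when the observations are sufficiently informative.

We know of no earlier result on the long-run effect of the modification of Hu *et al.* This paper shows that the effect is decided by the *zeros* of the system. If the zero dynamics are stable, the modified filter converges at the Monte Carlo rate uniformly in time. No stability or ergodicity of the signal is needed, the state may be only partly observed, and there is no condition on the signal-to-noise ratio. If a linear system has an unstable zero, the modification makes the filter diverge, even when the system itself is stable.

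## 2. A PARTICLE FILTER

Write $(\nu,\phi)=\int\phi\,d\nu$, and let $\rho_t(x)=p(y_t\mid x_t=x)$. Note that $\rho_t\le1$.

**Algorithm 1. Particle filter with regeneration**

1. Set $\pi_0^N=\pi_0$ and $t=1$.
2. Resampling: draw $x_{t-1}^1,\dots,x_{t-1}^N$ independently from $\pi_{t-1}^N$.
3. Time update: draw independent $v_t^i\sim\mathcal N(0,\Sigma)$ and set $\tilde x_t^i=f(x_{t-1}^i,t)+v_t^i$.
4. Test: repeat step 3, with the same $x_{t-1}^i$, until
$$\frac1N\sum_{i=1}^N\rho_t(\tilde x_t^i)\ge\gamma_t.\tag{3}$$
5. Measurement update: with normalized weights $q_t^i\propto\rho_t(\tilde x_t^i)$, set $\pi_t^N=\sum_iq_t^i\delta_{\tilde x_t^i}$ and $\hat x_t^N=\sum_iq_t^i\tilde x_t^i$.
6. Increase $t$ and return to step 2.

This is the modified filter of Hu *et al.* (2007). They state the test for the sum of the likelihoods, but their proof uses the average, as in (3). A repetition of step 3 is called a *regeneration*. Without step 4 we speak of the *plain filter*.

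To see why zeros matter, put

$$G=\Sigma C^T(C\Sigma C^T)^{-1},\qquad \Pi=I-GC.\tag{4}$$

Then $v=GCv+\Pi v$, and the Gaussian vectors $Cv$ and $\Pi v$ are independent. The test involves only the $Cv_t^i$. It holds $C\tilde x_t^i$ close to the value indicated by the measurement, and it leaves the law of the $\Pi v_t^i$ unchanged. The remaining coordinates follow

$$\Pi\tilde x_t^i=\Pi f(x_{t-1}^i,t)+\Pi v_t^i .$$

These are the zero dynamics. If $f(x,t)=Ax$, the eigenvalues of $\Pi A$ on $\ker C$ are the invariant zeros of $(A,\Sigma C^T,C)$. We call them the zeros of the system. A related contraction condition is used by Kelly and Stuart (2018) to bound the tracking error of the optimal-proposal filter.

## 3. THE MAIN RESULT

We use two conditions on the system and two on the thresholds.

**H1.** The functions $f,h$ are measurable and, for some $L\ge1$ and all arguments,

$$|f(x,t)-f(x',t)|\le L(1+|x-x'|),$$
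$$L^{-1}|a-a'|-L\le|h(a,t)-h(a',t)|\le L(1+|a-a'|).$$

Moreover, $\mathrm Ee^{\delta|x_0|^2}<\infty$ for some $\delta>0$.

**H2** (minimum phase). For some norm $\|\cdot\|$ on $\ker C$ and some $\alpha<1$,

$$\|\Pi(f(x,t)-f(x',t))\|\le\alpha\|\Pi(x-x')\|+L(1+|C(x-x')|).$$

**H3.** The threshold $\gamma_t>0$ is a function of $y_{1:t}$, the test (3) is passed with positive probability, and $\sup_t\mathrm E\gamma_t^{-\delta}<\infty$ for some $\delta>0$.

**H4.** For some $\theta\in(0,1)$ and all $t$, $\gamma_t\le\theta\,p(y_t\mid y_{1:t-1})$.

Condition H2 is void when $C$ is square. If $f(x,t)$ is $Ax$ plus a bounded term, H2 holds when all zeros lie inside the unit circle. Condition H4 is a uniform version of the requirement $\gamma_t<p(y_t\mid y_{1:t-1})$ of Hu *et al.* (2008).

Probabilities below refer to the system and the algorithm together.

**Theorem 1.** Assume H1–H3. There are constants $K,\delta>0$ such that, for all $t$ and $N$,

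$$\mathrm E\exp\big(\delta|\hat x_t^N-x_t|^2\big)\le K.\tag{5}$$

If H4 also holds, then for all $t,N$, all $z>0$ and all $p\ge1$,

$$P\big(|\hat x_t^N-\hat x_t|>z/\sqrt N\big)\le Kz^{-\delta},\tag{6a}$$
$$\mathrm E|\hat x_t^N-\hat x_t|^p\le K_pN^{-\delta},\tag{6b}$$
$$P(\text{a regeneration occurs at time }t)\le KN^{-\delta},\tag{6c}$$

where $K_p$ depends on neither $t$ nor $N$. The bounds (6a) and (6b) also hold for $(\pi_t^N-\pi_t,\phi)$, whenever $\phi$ is measurable and $|\phi(x)-\phi(x')|\le1+|x-x'|$.

PROOF. See Appendix A.

*Remark 1.* The time $t$ must stay outside the probability, since a randomized filter makes large errors infinitely often (Gerber 2025). A fixed lower bound on the *sum* of the likelihoods satisfies H3 for each $N$, provided that it can be passed. Then (5) holds with constants depending on $N$.

Suitable thresholds can be computed without knowing the optimal filter. Let $a_t$ minimize $|y_t-h(a,t)|$ over $a\in\mathbb Z^{n_y}$, with ties broken in a fixed order. Starting from $\bar x_0=0$ and $w_0=0$, define

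$$\begin{aligned}\bar x_t&=\Pi f(\bar x_{t-1},t)+Ga_t,\\ r_t&=1+|\bar x_t-f(\bar x_{t-1},t)|^2+|y_t-h(a_t,t)|^2,\\ w_t&=\max(0,\,w_{t-1}+r_t-M).\end{aligned}\tag{7}$$

**Proposition 1.** Assume H1 and H2. If $M$, and then $\Gamma$, are chosen large enough, the thresholds $\gamma_t=e^{-\Gamma(r_t+w_{t-1})}$ satisfy H3 and H4. So do the thresholds $\gamma_t=\theta p(y_t\mid y_{1:t-1})$.

PROOF. See Appendix A.

The next theorem shows that neither the modification nor the minimum phase condition can be dropped.

**Theorem 2.** Let $f(x,t)=Ax$, $h(a,t)=a$ and $N\ge1$. Suppose that either

(a) Algorithm 1 is used, H3 holds, and the system has a zero $\zeta$ with $|\zeta|>1$; or

(b) the plain filter is used, and $A$ has an eigenvalue $\zeta$ with $|\zeta|>1$.

Then

$$\liminf_{t\to\infty}|\zeta|^{-t}|\hat x_t^N-x_t|>0\quad w.p.1.\tag{8}$$

PROOF. See Appendix B.

Part (b) is the counterpart, for random observations, of the divergence found by Caffarel *et al.* (2024). For a detectable linear Gaussian system, the Kalman filter has bounded mean square error. Theorems 1 and 2 therefore give a characterization.

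**Corollary 1.** Consider a detectable linear Gaussian system with no zero on the unit circle, and assume H3 and H4. Then Algorithm 1 satisfies

$$\lim_{N\to\infty}\sup_t\mathrm E|\hat x_t^N-\hat x_t|^4=0$$

if and only if all zeros lie inside the unit circle.

Unstable zeros can be handled by testing less often. The *$d$-block filter* is Algorithm 1 applied to the stacked states $(x_{(k-1)d+1},\dots,x_{kd})$ and the corresponding stacked outputs. It simulates $d$ steps at a time, and it tests and weights by the product of the $d$ likelihoods. Caffarel *et al.* (2024) use blocks in a similar way to stabilize conditioned transitions.

**Theorem 3.** Assume H1, with $f(x,t)=Ax$ and $(A,C)$ detectable. For all sufficiently large $d$, the stacked system satisfies H1 and H2. Hence Theorem 1 and Proposition 1 apply to the $d$-block filter.

PROOF. See Appendix C.

## 4. ILLUSTRATION

In these examples the thresholds satisfy H3 and H4.

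*The modification is necessary.* Let $x_t=2x_{t-1}+v_t$ and $y_t=x_t+e_t$. For every $N$, the plain filter diverges at least as fast as $2^t$, whereas Algorithm 1 satisfies (6). Theorem 1 also covers the nonlinear system

$$x_t=2x_{t-1}+\frac{25x_{t-1}}{1+x_{t-1}^2}+8\cos(1.2t)+v_t,\qquad y_t=x_t+\sin x_t+e_t.$$

*The modification can be harmful.* Let $h(a,t)=a$ and

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad C=(1\;\;0).$$

Since $A^2=0$, the error of the plain filter has bounded moments of all orders. The system has a zero at $-2$, so Algorithm 1 diverges at least as fast as $2^t$, for every $N$.

*Target tracking.* Sample a chain of integrators driven by continuous-time white noise, and measure the position. For the constant velocity model, $G=(1,\,3/2)^T$ at unit sampling time, and the zero is $-1/2$. Algorithm 1 therefore converges uniformly in time. For the constant acceleration model, $G=(1,\,5/2,\,10/3)^T$, and the zeros solve $6\zeta^2+13\zeta+1=0$. One of them is about $-2.09$. Thus Algorithm 1 diverges for every $N$, while the block filter converges uniformly for large $d$.

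## 5. CONCLUDING COMMENTS

Over an infinite horizon, the test (3) does much more than complete a proof. It replaces the poles of the system by its zeros as the quantities that decide whether the filter keeps track. For minimum phase systems in the class H1, it yields the Monte Carlo rate uniformly in time.

The results have limits. By (6c) regenerations are rare, but a single one may require very many attempts, and we have not bounded their mean number. Theorem 2 does not say how soon divergence sets in. Zeros on the unit circle are not decided for the one-step test. Finally, H1 excludes quadratic sensors, such as the one in the numerical example of Hu *et al.* (2007).

## Appendix A. PROOF OF THEOREM 1

The test keeps the particles near the observer (7), as shown in Lemma 3. This does not yet give convergence. Regeneration biases the filter, and a biased filter might keep failing the test. Lemma 4 shows that there is always a chance of leaving such a regime. Once regenerations stop, forgetting (Lemma 2) and a variance bound (Lemma 5) finish the proof.

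Throughout, $K$ and $\delta$ denote large and small positive constants. They may change from line to line, but do not depend on time, on $N$ or on the observations. Numbered constants are fixed.

Let $Q_t(x,dx')$ have density $k_t(x,x')=p_v(x'-f(x,t))\rho_t(x')$, where $p_v$ is the density of $v_t$. Put

$$Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad\Phi_{s,t}\mu=\frac{\mu Q_{s,t}}{(\mu,Q_{s,t}1)},\qquad r_{s,t}=\sum_{u=s+1}^tr_u .$$

Given $y_{1:s}$, let $P^\mu$ be the law of the later observations when $x_s\sim\mu$. Its one-step predictive densities are $p_u^\mu=(\Phi_{s,u-1}\mu,Q_u1)$. We write $p_u=p(y_u\mid y_{1:u-1})$. For constants $\Lambda,\lambda>0$, define

$$D_t(x)=\|\Pi(x-\bar x_t)\|^2+\Lambda|C(x-\bar x_t)|^2,\qquad V_t=e^{\lambda D_t},\qquad R_t(\mu)=1+\log(\mu,V_t).$$

The function $D_t(x)$ is comparable to $|x-\bar x_t|^2$. By Jensen's inequality, $\lambda(\mu,D_t)\le R_t(\mu)$.

**Lemma 1.** One can choose $\Lambda,\lambda,\delta_0>0$, $\beta\in[4/5,1)$ and $K_0,K_1,K_2\ge1$ so that the following hold. First,

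$$\mathrm EV_t(x_t)\le K,\qquad\mathrm E^\mu e^{\delta_0r_{s,t}}\le(\mu,V_s)K_0^{t-s}.\tag{A.1}$$

Second, for a function $g$ with $\mathrm Eg(\Pi v_t)\le K_1$,

$$\rho_t(x')V_t(x')\le V_{t-1}(x)^\beta g\big(\Pi(x'-f(x,t))\big),\qquad Q_tV_t\le K_1V_{t-1}^\beta.\tag{A.2}$$

Third, for $s<u$,

$$\mu Q_{s,u}(dx')\ge e^{-K_2(r_{s,u}+R_s(\mu)+D_u(x'))}dx',\qquad(\mu,Q_{s,u}1)\ge e^{-K_2(r_{s,u}+R_s(\mu))}.\tag{A.3}$$

*Proof.* For arbitrary $x,x'$, put $v=x'-f(x,t)$ and $e=y_t-h(Cx',t)$. The choice of $a_t$ and H1 give $|y_t-h(a_t,t)|\le|e|+K$. Since $C\bar x_t=a_t$, it follows that $|C(x'-\bar x_t)|\le K(1+|e|)$. Also,

$$\Pi(x'-\bar x_t)=\Pi\big(f(x,t)-f(\bar x_{t-1},t)\big)+\Pi v.$$

Apply H2, square, and take $\Lambda$ large. For some $\beta\in[4/5,1)$ this gives

$$D_t(x')\le\beta D_{t-1}(x)+K(1+|\Pi v|^2+|e|^2).\tag{A.4}$$

For small $\lambda$, (A.4) implies (A.2). It also implies $\mathrm EV_t(x_t)\le K(\mathrm EV_{t-1}(x_{t-1}))^\beta$, which gives the first part of (A.1).

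By H1, $r_t\le K(1+D_{t-1}(x)+D_t(x')+|v|^2+|e|^2)$. Summing along a trajectory and using (A.4),

$$r_{s,t}\le KD_s(x_s)+K\sum_{u=s+1}^t(1+|v_u|^2+|e_u|^2).$$

This gives the second part of (A.1).

Finally, H1 yields $k_t(x,x')\ge\exp(-K(r_t+D_{t-1}(x)+D_t(x')))$. Restrict each intermediate state to the unit ball around the observer, use $r_t\ge1$, and apply Jensen's inequality to the integral over $\mu$. This proves (A.3). □

Put $\theta_1=(1+\theta)/2$, with $\theta=1/2$ if H4 is not assumed. Fix any $M\ge1$ such that

$$K_0e^{-\delta_0M}\le(1-\theta_1)/3.\tag{A.5}$$

Define

$$W^+_{s,t}=\max_{s\le u\le t}\big(r_{s,u}-M(u-s)\big),\qquad W^-_{s,t}=\max_{s\le u\le t}\big(r_{u,t}-M(t-u)\big),$$

and $W_u=W^-_{0,u}+\sup_tW^+_{u,t}$. Then $W^-_{0,t}=w_t$ and $r_u\le M+W_u$. By (A.1), (A.5) and the summation of a geometric series,

$$\sup_u\mathrm Ee^{\delta W_u}<\infty.\tag{A.6}$$

The next lemma holds for every observation record. The coupling used for (A.10) is due to Kleptsyna and Veretennikov (2008) and Douc *et al.* (2009). See also Douc *et al.* (2010) for nonergodic signals.

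**Lemma 2.** Let $\kappa=1-\beta$, $s<t$ and $W^\pm=W^\pm_{s,t}$. For probability measures $\mu,\mu'$,

$$Q_{s,t}1(x)\le e^{K(R_s(\mu)+W^+)}\,V_s(x)^\kappa\,(\mu,Q_{s,t}1),\tag{A.7}$$
$$Q_{s,t}V_t(x)\le e^{K(R_s(\mu)+W^++W^-)}\,V_s(x)^\beta\,(\mu,Q_{s,t}1),\tag{A.8}$$
$$R_t(\Phi_{s,t}\mu)\le K(1+W^-)+\big(KR_s(\mu)-(t-s)\big)^+,\tag{A.9}$$
$$\|\Phi_{s,t}\mu-\Phi_{s,t}\mu'\|_{TV}\le e^{K(R_s(\mu)+R_s(\mu')+W^+)-\delta(t-s)}.\tag{A.10}$$

*Proof.* Put $m=10(K_2M+\log K_1+1)$ and $S_u=\{V_u\le B\}$. Since $Q_u1\le1$, (A.2) and Jensen's inequality give $Q_{u+1}V_{u+1}^\kappa\le K_1V_u^{\kappa\beta}$. We can therefore fix $B$ so large that

$$Q_{u+1}V_{u+1}^j\le e^{-m}V_u^j\quad\text{outside }S_u,\qquad j\in\{\kappa,1\}.\tag{A.11}$$

*(1) First entrance.* Split the paths from $x$ according to the first time $u\in(s,t]$ at which they lie in $S_u$. By (A.11) and $k_u\le K$, the contribution of $u$ to $Q_{s,t}1(x)$ is at most

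$$Ke^{-m(u-s)}V_s(x)^\kappa\int_{S_u}Q_{u,t}1(x')\,dx'.$$

By (A.3), the integral is at most $Ke^{K_2(r_{s,u}+R_s(\mu))}(\mu,Q_{s,t}1)$. Paths that never enter contribute at most $Ke^{-m(t-s)}V_s(x)^\kappa$, which is compared with $(\mu,Q_{s,t}1)$ by the second part of (A.3). Since $r_{s,u}\le M(u-s)+W^+$ and $m\ge K_2M+1$, summing over $u$ proves (A.7).

*(2) Last visit.* Now split according to the last $u\in[s,t)$ at which the path lies in $S_u$. The contribution of $u$ to $Q_{s,t}V_t(x)$ is at most $Ke^{-m(t-u)}Q_{s,u}(x,S_u)$. By (A.3),

$$Q_{s,u}(x,S_u)\le Ke^{K_2r_{u,t}}Q_{s,t}1(x).$$

Summing, and adding the paths with no such visit, gives

$$Q_{s,t}V_t(x)\le e^{K(1+W^-)}Q_{s,t}1(x)+Ke^{-m(t-s)}V_s(x)^\beta.$$

Together with (A.3), (A.7) and $\kappa\le\beta$, this proves (A.8). Integrating against $\mu$ and using (A.3) gives

$$(\Phi_{s,t}\mu,V_t)\le e^{K(1+W^-)}\big(1+e^{KR_s(\mu)-(t-s)}\big),$$

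which proves (A.9).

*(3) Coupling.* Put $n=t-s$. Let $\mathbb S^\mu$ be the probability on paths $(x_s,\dots,x_t)$ proportional to $\mu(dx_s)\prod_uQ_u(x_{u-1},dx_u)$. Let $O$ count the times $u\in[s,t)$ with $x_u\notin S_u$. By (A.2) and (A.11), the unnormalized integral of $e^{mO}$ is at most $K_1^n(\mu,V_s)$. By (A.3) and the choice of $m$,

$$\mathbb S^\mu(O>n/10)\le e^{K(R_s(\mu)+W^+)-n}.\tag{A.12}$$

For a pair of paths, call step $u$ *central* if $r_u\le4M$ and both paths lie in $S_{u-1}$ and $S_u$ at times $u-1$ and $u$. At a central step, the density of $Q_u\otimes Q_u$ lies between two positive constants. Subtract from this density the lower constant times the indicator of a central step. The subtracted kernel annihilates antisymmetric functions, and $Q_u\otimes Q_u$ preserves antisymmetry. Hence the subtractions do not change the integral of $\phi\otimes1-1\otimes\phi$ at time $t$. It follows that

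$$\|\Phi_{s,t}\mu-\Phi_{s,t}\mu'\|_{TV}\le2\int(1-\delta)^{\#\text{central steps}}\,d(\mathbb S^\mu\otimes\mathbb S^{\mu'}).$$

At most $n/4+W^+$ steps have $r_u>4M$. If both paths have $O\le n/10$, there are thus at least $n/3-W^+-1$ central steps. With (A.12), this proves (A.10). □

*Proof of Proposition 1.* By (A.9), $R_t(\pi_t)\le K(1+w_t)$. Then (A.3) gives

$$p_t\ge e^{-K(r_t+w_{t-1})}.\tag{A.13}$$

This implies H4 for large $\Gamma$. The moment condition in H3 follows from (A.6) and (A.13), for both choices of threshold. Under H4, the set $\{\rho_t>\gamma_t\}$ has positive Lebesgue measure, so the test can be passed. □

**Lemma 3.** Under H1–H3, $\sup_{t,N}\mathrm E\exp(\delta R_t(\pi_t^N))<\infty$.

*Proof.* By (3) and (A.2), the accepted particles satisfy

$$(\pi_t^N,V_t)\le\frac1{N\gamma_t}\sum_iV_{t-1}(x_{t-1}^i)^\beta g(\Pi v_t^i).$$

Condition on the whole record $y$. The test depends only on the $x_{t-1}^i$ and the $Cv_t^i$. Hence the accepted $\Pi v_t^i$ have their original law and are independent of the $x_{t-1}^i$. By Jensen's inequality, $U_t=\mathrm E[(\pi_t^N,V_t)\mid y]$ satisfies $U_t\le K_1\gamma_t^{-1}U_{t-1}^\beta$. Therefore

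$$\log U_t\le K+\sum_{u=1}^t\beta^{t-u}\log(1/\gamma_u).$$

By H3 and the convexity of the exponential, $\mathrm EU_t^\delta\le K$ for small $\delta$. Another application of Jensen's inequality finishes the proof. □

The next lemma is the key step. A filter started from a wrong distribution has a chance, independent of the horizon, of never predicting much worse than the correct filter.

**Lemma 4.** Fix $y_{1:s}$ and probability measures $\mu,\pi$. For every $t>s$,

$$P^\pi\big(p_u^\mu\ge\theta_1p_u^\pi\text{ for all }s<u\le t\big)\ge e^{-K(R_s(\mu)+R_s(\pi))}.$$

*Proof.* We may assume that both values of $R_s$ are finite. Let $I_u$ be the indicator of $\{p_u^\mu\ge\theta_1p_u^\pi\}$. Let $\epsilon_u$ and $\epsilon_u'$ be the conditional probabilities of $\{I_u=0\}$ given $y_{1:u-1}$, under $P^\pi$ and $P^\mu$ respectively. Then $\epsilon_u'\le\theta_1\epsilon_u$. Also $\epsilon_u<1$, since otherwise $\epsilon_u'=1$. Put

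$$X=\prod_{u=s+1}^t\frac{I_u}{1-\epsilon_u},\qquad X'=\prod_{u=s+1}^t\frac{I_u}{1-\epsilon_u'}.$$

The partial products are martingales of mean one, under $P^\pi$ and $P^\mu$ respectively. Since $1-\theta_1\epsilon\ge(1-\epsilon)^{\theta_1}$, we have $X'\le X^{\theta_1}$.

Let $dP'=X'dP^\mu$. On the observations up to time $u$, the density of $P'$ is at most $(1-\theta_1)^{-(u-s)}$. By (A.1) and (A.5),

$$P'\big(r_{s,u}>M(u-s)+R_s(\mu)/\delta_0\big)\le3^{-(u-s)}.$$

Thus the event $\mathcal E=\{W^+_{s,t}\le R_s(\mu)/\delta_0\}$ has $P'(\mathcal E)\ge1/2$. On $\mathcal E$, (A.7) gives

$$\frac{dP^\mu}{dP^\pi}=\frac{(\mu,Q_{s,t}1)}{(\pi,Q_{s,t}1)}\le Y:=e^{K(R_s(\mu)+R_s(\pi))}.$$

By Hölder's inequality and $\mathrm E^\pi X=1$,

$$\tfrac12\le\mathrm E^\mu[1_{\mathcal E}X']\le Y\,\mathrm E^\pi X^{\theta_1}\le Y\,P^\pi(X>0)^{1-\theta_1}.$$

This is the claim. □

We next consider the plain filter $\nu_u$, started from $\nu_s=\mu$, for a fixed observation record. Put $\mu_u=\Phi_{s,u}\mu$, $Z_s=1$ and

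$$Z_u=Z_{u-1}\,\frac{N^{-1}\sum_i\rho_u(\tilde x_u^i)}{p_u^\mu}.\tag{A.14}$$

From now on, $\phi$ is as in Theorem 1. Subtracting $\phi(\bar x_t)$ and using the Cauchy–Schwarz inequality,

$$|(\nu-\nu',\phi)|^2\le K\|\nu-\nu'\|_{TV}\big(R_t(\nu)+R_t(\nu')\big).\tag{A.15}$$

**Lemma 5.** There is a constant $K_3$ with the following property. Let $b\ge1$. Suppose that $R_s(\mu)\le b$, that $W_u\le b$ for $s\le u\le t$, and that $(t-s)e^{K_3b}\le N^{1/2}$. Then $Z_u$ is a martingale, and

$$\mathrm E(Z_t-1)^2\le N^{-1/2},\qquad\mathrm E\big[Z_t^2(\nu_t-\mu_t,\phi)^2\big]\le\frac{Y_t}N\big(1+e^{KR_s(\mu)-\delta(t-s)}\big).$$

Here $Y_t$ depends only on the observations, and $\sup_t\mathrm EY_t^\delta<\infty$.

*Proof.* We use the martingale decomposition of the unnormalized filter (Del Moral 2004). Put $\bar Q_{j,u}=Q_{j,u}/(\mu_j,Q_{j,u}1)$ and $R_j=R_j(\mu_j)$. The process $Z_j(\nu_j,\bar Q_{j,u}\psi)$, $s\le j\le u$, is a martingale from $(\mu_u,\psi)$ to $Z_u(\nu_u,\psi)$. Denote its increments by $\Delta_j\psi$, and put $U_j=\mathrm E[Z_j^2(\nu_j,V_j)]$.

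Suppose that $\psi=\psi'$ or that both are nonnegative, and that $\bar Q_{j,u}\psi\cdot\bar Q_{j,u}\psi'\le c_jV_j$. Given $\nu_{j-1}$, the $\tilde x_j^i$ are independent and identically distributed. So $\rho_j\le1$ and (A.2) give

$$\mathrm E[\Delta_j\psi\,\Delta_j\psi']\le\frac{K_1c_jU_{j-1}}{N(p_j^\mu)^2}.\tag{A.16}$$

By (A.9) and (A.3), $R_j\le Kb$ and $1/p_j^\mu\le e^{K_2(r_j+R_{j-1})}\le e^{Kb}$.

Take $\psi=1$ and $\psi'=V_u$. By (A.7), (A.8) and $\kappa+\beta=1$, we may use $c_j=e^{Kb}$. Hence

$$U_u\le(\mu_u,V_u)+(t-s)e^{Kb}N^{-1}\max_{j<u}U_j.$$

For large $K_3$, induction gives $U_u\le(\mu_u,V_u)+1\le e^{R_u}$. Taking $\psi=\psi'=1$ in (A.16), and enlarging $K_3$ if necessary, proves the first claim.

Now take $u=t$ and $\psi=\psi'=\phi-(\mu_t,\phi)$. Then

$$\bar Q_{j,t}\psi(x)=\bar Q_{j,t}1(x)\,(\Phi_{j,t}\delta_x-\mu_t,\phi).$$

A total variation distance is at most 2, so we may raise the bound (A.10) to a small power. This gives

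$$\|\Phi_{j,t}\delta_x-\mu_t\|_{TV}\le V_j(x)^{1/5}e^{K(R_j+W_j)-\delta(t-j)}.$$

By (A.9), $R_t(\Phi_{j,t}\delta_x)+R_t\le K(R_j+W_t+D_j(x))$. Combine these bounds with (A.7) and (A.15). Since $2\kappa+1/5<1$, we may use

$$c_j=e^{K(R_j+W_j+W_t)-\delta(t-j)}.$$

Summing (A.16), we obtain

$$N\,\mathrm E\big[Z_t^2(\nu_t-\mu_t,\phi)^2\big]\le\sum_{j=s+1}^te^{K(R_{j-1}+R_j+W_j+W_t)-\delta(t-j)}.$$

Insert $R_j\le K(1+W_j)+(KR_s(\mu)-(j-s))^+$, and use half of the decay to absorb the last term. The second claim follows, with

$$Y_t=\sum_{j=0}^te^{K(1+W_j+W_t)-\delta(t-j)}.$$

By (A.6) and the subadditivity of small powers, $\sup_t\mathrm EY_t^\delta<\infty$. □

**Proof of Theorem 1.**

*(1) Moments.* We have $|\hat x_t^N-\bar x_t|^2\le KR_t(\pi_t^N)$. Thus (5) follows from Lemma 3 and (A.1). Since $\mathrm Ee^{R_t(\pi_t)}\le K$ by (A.1), the error $(\pi_t^N-\pi_t,\phi)$ also has moments of every order, bounded uniformly in $t$ and $N$. It therefore suffices to prove (6) for large $N$.

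Put $b=(4K_3)^{-1}\log N$ and $\ell=\lceil N^\eta\rceil$, where $\eta>0$ is small. Let $s_0=\max(t-2\ell^2,0)$ and

$$\mathcal G=\{W_u\le b\text{ and }R_u(\pi_u^N)\le b\text{ for }s_0\le u\le t\}.$$

By (A.6) and Lemma 3, we can fix $\eta$ so that $P(\mathcal G^c)\le KN^{-\delta}$ and $2\ell^2\le N^{1/4}$. On $\mathcal G$, the hypotheses of Lemma 5 hold for $\mu=\pi_s^N$ and any $s\in[s_0,t)$. Assume first that $t>2\ell^2$, and put $s_j=s_0+j\ell$ for $0\le j\le\ell$.

*(2) A favourable starting time.* Let $p_u^{(j)}$ be the predictive density of the exact filter started from $\pi_{s_j}^N$ at time $s_j$. For $j<\ell$, define

$$\mathcal A_j=\{p_u^{(j)}\ge\theta_1p_u\text{ for }s_j<u\le s_{j+1}\},$$
$$\mathcal B_j=\{R_{s_j}(\pi_{s_j}^N)+R_{s_j}(\pi_{s_j})\le\eta'\log N\}.$$

Let $\mathcal F_s$ be generated by the observations and the particles up to time $s$. Given $\mathcal F_s$, the later observations have law $P^{\pi_s}$. For small $\eta'>0$, Lemma 4 gives

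$$P(\mathcal A_j\mid\mathcal F_{s_j})\ge N^{-\eta/2}\quad\text{on }\mathcal B_j.$$

Each $\mathcal B_j$ fails with probability at most $KN^{-\delta}$. By Markov's inequality, at least half of them occur, except with probability $KN^{-\delta}$. Since $\mathcal A_j\in\mathcal F_{s_{j+1}}$, the products

$$\prod_{i\le j}1_{\mathcal A_i^c}\,(1-N^{-\eta/2})^{-1_{\mathcal B_i}}$$

form a supermartingale. So the probability that half of the $\mathcal B_j$ occur but no $\mathcal A_j$ does is at most $(1-N^{-\eta/2})^{\ell/2}$. Consequently some $\mathcal A_j$ occurs, except with probability $KN^{-\delta}$.

On $\mathcal G$, for $s_{j+1}<u\le t$, (A.10) and (A.13) give

$$|p_u^{(j)}-p_u|\le e^{Kb-\delta\ell},\qquad p_u\ge e^{-Kb}.$$

For large $N$, on $\mathcal G\cap\mathcal A_j$ we thus have

$$p_u^{(j)}\ge\theta_1p_u\quad\text{for all }s_j<u\le t.\tag{A.17}$$

*(3) Regenerations stop.* For each $j\le\ell$, start a plain filter from $\pi_{s_j}^N$. Drive it with the random numbers that Algorithm 1 uses for resampling and for its first attempts at step 3. The two filters agree until the first regeneration after $s_j$.

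Fix $\epsilon\in(0,1/2]$ with $(1-\epsilon)/(1+\epsilon)\ge\theta/\theta_1$. Apply Lemma 5 conditionally on $\mathcal F_{s_j}$ and the whole observation record. By Doob's inequality, outside an event of probability $K\ell N^{-1/2}$, all these plain filters satisfy $\max_{u\le t}|Z_u-1|\le\epsilon$ on $\mathcal G$. For an index $j$ satisfying (A.17), equation (A.14) and H4 then give

$$\frac1N\sum_i\rho_u(\tilde x_u^i)\ge\frac{\theta}{\theta_1}p_u^{(j)}\ge\theta p_u\ge\gamma_u,\qquad s_j<u\le t.$$

Hence, except with probability $KN^{-\delta}$, no regeneration occurs in $(s_\ell,t]$. This proves (6c).

*(4) The error.* Put $s=s_\ell=t-\ell^2$ and $\mu=\pi_s^N$. Except with probability $KN^{-\delta}$, the event $\mathcal G$ holds, $\pi_t^N$ equals the plain filter $\nu_t$ started from $\mu$, and $Z_t\ge1/2$. On $\mathcal G$, (A.9), (A.10) and (A.15) give $|(\mu_t-\pi_t,\phi)|\le N^{-1/2}$ for large $N$. Also, $e^{KR_s(\mu)-\delta(t-s)}\le1$ there. Lemma 5 and the conditional Chebyshev inequality yield

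$$P\big(\sqrt N|(\pi_t^N-\pi_t,\phi)|>z+1\big)\le KN^{-\delta}+\mathrm E\min(1,KY_t/z^2)\le K(N^{-\delta}+z^{-\delta}).\tag{A.18}$$

If $t\le2\ell^2$, use instead the single plain filter started from $\mu=\pi_0$ at $s=0$. Then $p_u^\mu=p_u$, $\mu_t=\pi_t$ and $R_0(\pi_0)\le K$. Steps (3) and (4) apply directly and give (6c) and (A.18).

For $z\le N$, (A.18) implies (6a). For $z>N$ we have $z/\sqrt N\ge\sqrt z$, and (6a) follows from the second moment bound in step (1). Finally, split the error at the level $N^{-1/4}$. The Cauchy–Schwarz inequality, (6a) and the moment bounds give (6b). Taking for $\phi$ the coordinates of $x$ gives the statements about $\hat x_t^N$. □

## Appendix B. PROOF OF THEOREM 2

In case (a), choose a complex row vector $l\ne0$ with $l\Pi A=\zeta l$. Then $l\Pi\ne0$. Since $I=\Pi+GC$,

$$l(\tilde x_t^i-x_t)=\zeta\,l(x_{t-1}^i-x_{t-1})+\xi_t^i+b_t^i,\tag{B.1}$$

where $\xi_t^i=l\Pi v_t^i$ and $b_t^i=-l\Pi v_t+lG(e_t-(y_t-C\tilde x_t^i))$. The accepted $\xi_t^i$ are independent copies of a nonzero Gaussian variable. They are independent of the past, the signal, the observations, the $b_t^i$ and the weights at time $t$.

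By (3), $\sum_iq_t^i\exp(|y_t-C\tilde x_t^i|^2/2)\le1/\gamma_t$. Jensen's inequality gives

$$\sum_iq_t^i|b_t^i|\le B_t:=K\big(1+|v_t|+|e_t|+\sqrt{\log(1/\gamma_t)}\big).\tag{B.2}$$

In case (b), choose $lA=\zeta l$. Then (B.1) holds with $\xi_t^i=lv_t^i$ and $b_t^i=-lv_t$, and (B.2) holds with $B_t=K(1+|v_t|)$.

In both cases $\sup_t\mathrm EB_t<\infty$. By Fatou's lemma, almost surely there is a finite $B$ such that

$$\sum_{j\ge0}|\zeta|^{-j}B_{t+j}\le B\quad\text{for infinitely many }t.\tag{B.3}$$

Condition on the whole signal and observation record, and fix such a time $t\ge2$. Let $J_u$ be $\sum_iq_u^i|b_u^i|$ plus the largest $|b_u^i|$ among the particles resampled from $\pi_u^N$. Its conditional mean is at most $(N+1)B_u$. For a large constant $B'$, depending on $B$ and $N$ but not on $t$, consider the following three events in turn.

1. All particles resampled from $\pi_{t-1}^N$ coincide, at a point $x'$ say. Given $\pi_{t-1}^N$, this has probability $\sum_i(q_{t-1}^i)^N\ge N^{1-N}$.

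2. Fix $\omega$ with $|\omega|=1$ such that $\mathrm{Re}(\omega\xi_t^i)$ has positive variance. Choose its sign so that $\mathrm{Re}(\omega\zeta l(x'-x_{t-1}))\ge0$. The event is that $\mathrm{Re}(\omega\xi_t^i)\ge2B'$ for all $i$. Its conditional probability is a positive constant.

3. $J_t+\sum_{j\ge1}|\zeta|^{-j}(J_{t+j}+\max_i|\xi_{t+j}^i|)\le B'$. By (B.3) and Markov's inequality, this has conditional probability at least $1/2$ when $B'$ is large.

On the intersection, iterate (B.1) along the ancestral lines and average with the final weights. This gives

$$\mathrm{Re}\big(\omega\zeta^{-j}l(\hat x_{t+j}^N-x_{t+j})\big)\ge B'\quad\text{for all }j\ge0,$$

which implies (8). The conditional probability of (8), given the past of the algorithm, therefore exceeds a fixed positive number at infinitely many times. By Lévy's zero–one law, (8) holds almost surely. □

## Appendix C. PROOF OF THEOREM 3

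The stacked system has linear dynamics, nonsingular Gaussian noise and an output matrix of full row rank. It inherits H1. Let $\mathbf A$ and $\boldsymbol\Pi$ be its matrices. It suffices to show that $\boldsymbol\Pi\mathbf A$ has spectral radius below one.

The vector $Ga$ in (4) minimizes $v^T\Sigma^{-1}v$ subject to $Cv=a$. Hence $\boldsymbol\Pi\mathbf A$ maps a block with last state $z_0$ to the path $(z_1,\dots,z_d)$ that solves

$$\min\sum_{j=1}^du_j^T\Sigma^{-1}u_j\quad\text{subject to}\quad z_j=Az_{j-1}+u_j,\quad Cz_j=0,\quad1\le j\le d.$$

Its nonzero eigenvalues are those of the linear map $z_0\mapsto z_d$.

The path $z_1=\dots=z_d=0$ is feasible, so the optimal path has $\sum_j|u_j|^2\le K|z_0|^2$. By detectability, there is a matrix $L_0$ such that $A-L_0C$ is stable. For $j\ge2$ we have $z_j=(A-L_0C)z_{j-1}+u_j$. It follows that $\sum_{j=0}^d|z_j|^2\le K|z_0|^2$, with $K>1$ independent of $d$.

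Every tail of an optimal path is optimal. So $T_i=\sum_{j=i}^d|z_j|^2$ satisfies $T_i\le K|z_i|^2=K(T_i-T_{i+1})$. Therefore

$$|z_d|^2\le K(1-1/K)^d|z_0|^2,$$

and the map is a strict contraction for large $d$. □

## REFERENCES

Caffarel, M., P. Del Moral and L. de Montella (2024). On the mathematical foundations of diffusion Monte Carlo. arXiv:2402.04642.

Del Moral, P. (2004). *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer. New York, USA.

Del Moral, P., M. Gerber and A. Jasra (2026). A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.

Del Moral, P. and A. Guionnet (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **37**(2), 155–194.

Douc, R., G. Fort, E. Moulines and P. Priouret (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Processes and their Applications* **119**(4), 1235–1256.

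Douc, R., E. Gassiat, B. Landelle and E. Moulines (2010). Forgetting of the initial distribution for nonergodic hidden Markov chains. *Annals of Applied Probability* **20**(5), 1638–1662.

Douc, R., E. Moulines and J. Olsson (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Annals of Applied Probability* **24**(5), 1767–1802.

Gerber, M. (2025). Safety of particle filters: Some results on the time evolution of particle filter estimates. arXiv:2503.21334.

Gordon, N. J., D. J. Salmond and A. F. M. Smith (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F* **140**, 107–113.

Heine, K. and D. Crisan (2008). Uniform approximations of discrete-time filters. *Advances in Applied Probability* **40**(4), 979–1001.

Hu, X.-L., T. B. Schön and L. Ljung (2007). A basic convergence result for particle filtering. In: *7th IFAC Symposium on Nonlinear Control Systems*.

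Hu, X.-L., T. B. Schön and L. Ljung (2008). A basic convergence result for particle filtering. *IEEE Transactions on Signal Processing* **56**(4), 1337–1348.

Kelly, D. and A. M. Stuart (2018). Ergodicity and accuracy of optimal particle filters for Bayesian data assimilation. arXiv:1611.08761.

Kleptsyna, M. L. and A. Yu. Veretennikov (2008). On discrete time ergodic filters with wrong initial data. *Probability Theory and Related Fields* **141**, 411–444.

Le Gland, F. and N. Oudjane (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Annals of Applied Probability* **14**(1), 144–187.

Oudjane, N. and S. Rubenthaler (2005). Stability and uniform particle approximation of nonlinear filters in case of non ergodic signals. *Stochastic Analysis and Applications* **23**(3), 421–448.

van Handel, R. (2009). Uniform time average consistency of Monte Carlo particle filters. *Stochastic Processes and their Applications* **119**(11), 3835–3861.

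Whiteley, N. (2013). Stability properties of some particle filters. *Annals of Applied Probability* **23**(6), 2500–2537.
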